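# *Guaranteed Cuts*: Approximating Normalized Cut plus a Symmetric Submodular Regularizer for Any Number of Segments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel Cut minimizes the sum of a Normalized Cut (NC) term and an MRF regularizer by bound optimization, which can stop arbitrarily far from the optimum. We give a deterministic polynomial-time algorithm with a global guarantee for the unsupervised form of this energy. Affinities are non-negative, and NC is written as a sum of cut-to-volume ratios. The regularizer is a sum, over segments, of an arbitrary symmetric submodular function known only through its values. The Potts model on any neighborhood system is an example. For $n$ points and any $K$, the algorithm returns a list of segmentations with exactly $K$ non-empty segments. Every such segmentation is matched by one in the list within a factor $O(\log n)$ in the NC term and, simultaneously, within an absolute constant in the regularizer. This approximates the joint energy within $O(\log n)$ for all regularization weights at once. The result does not extend to seeds: with two seeds and $K=2$, polynomially many evaluations of the regularizer cannot give a factor $o(n^{1/3}/\log n)$. The algorithm is theoretical and its constants are large.

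## 1 Introduction and Motivation

Pairwise clustering and MRF regularization express different requirements on a segmentation. The first asks that each segment be weakly tied to the rest, relative to its own volume. The second charges an absolute price for boundaries or for broken groups of pixels. Tang, Marin, Ben Ayed and Boykov [1] showed experimentally that the sum of the two works better than either term alone. This paper asks how well that sum can be minimized.

Let $\Omega$ be a set of $n$ points with symmetric affinities $A_{pq}\ge0$ and weights $w_p>0$. For a vector $w$ and sets $X,Y\subseteq\Omega$ we write $w(X)=\sum_{p\in X}w_p$ and $A(X,Y)=\sum_{p\in X,q\in Y}A_{pq}$. Let

$$\operatorname{cut}(X):=A(X,\Omega\setminus X),\qquad h(X):=\frac{\operatorname{cut}(X)}{w(X)} .$$

A *$K$-segmentation* $S=\{S^k\}$ is a partition of $\Omega$ into exactly $K$ non-empty segments. The joint energy is

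$$E(S)=E_A(S)+\gamma\,E_R(S),\qquad E_A(S):=\sum_k h(S^k),\qquad E_R(S):=\sum_k R(S^k),\tag{1}$$

where $\gamma\ge0$ and $R$ is a set function.

If $w$ is the vector of degrees, then $E_A$ is the Normalized Cut of Shi and Malik [2]. It exceeds the NC objective of [1] by the constant $K$. If $w=\mathbf 1$, then $E_A$ is the Average Cut. On graphs with equal degrees, Average Association differs from Average Cut by a constant. All approximation factors below refer to the non-negative form (1).

### 1.1 Overview of submodular regularization

Unless stated otherwise, $R$ is *symmetric submodular*:

$$R(\emptyset)=0,\qquad R(X)=R(\Omega\setminus X),\qquad R(X\cap Y)+R(X\cup Y)\le R(X)+R(Y).$$

No relation between $R$ and $A$ is assumed.

**Edge alignment.** The Potts model [3] with non-negative weights is $E_R$ for $R$ equal to half the cut function of its neighborhood graph. That graph may be a grid or fully connected.

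**Bin consistency.** For a collection of bins or superpixels $c$, the function $R(X)=\sum_c\min\{T,|X\cap c|,|c\setminus X|\}$ is symmetric submodular. The robust $P^n$-Potts term [4] used in [1] is $\sum_c\min\{T,|c|-\max_k|S^k\cap c|\}$. It is within a factor 2 of $E_R$ if $K=2$ or $T=\infty$, and within a factor $K$ in general. For $T=1$ that term is the hypergraph $K$-cut objective, whose approximation is known to be as hard as densest subgraph up to squaring the factor [5].

**Label costs.** Once $K$ is fixed and the $K$ cheapest labels are used, label costs are a constant.

Without the clustering term, $E_R$ can be minimized over $K$-segmentations within a factor 2 [6, 7]. Polynomially many evaluations of $R$ cannot give a smaller constant [8].

### 1.2 Overview of guarantees for Normalized Cut

For $K=2$ and $R=0$, problem (1) is a sparsest cut problem. Linear programming gives a factor $O(\log n)$ [9], and semidefinite programming gives $O(\sqrt{\log n})$ [10]. A recent preprint states that every constant factor is NP-hard when $w=\mathbf 1$ [11].

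For general $K$, Louis and Makarychev [12] approximate the largest ratio $h(S^k)$ within $O_\varepsilon(\sqrt{\log n\log K})$, but guarantee only $(1-\varepsilon)K$ segments. Spectral bounds lose a square root. There are $K$ disjoint sets of conductance $O(\sqrt{\lambda_K\log K})$, where $\lambda_K$ is the $K$-th eigenvalue of the normalized Laplacian. This was proved by Li [13], improving on [14]. None of these results controls a regularizer.

### 1.3 Our approach summary

#### 1.3.1 Motivation and related work

Kulis et al. [15] divide the Potts term by segment sizes so that it fits a trace formulation. Kernel Cut [1] keeps the regularizer intact and repeatedly replaces $E_A$ by a linear upper bound. The same energy was later used as a loss for gradient descent [16]. We know of no published worst-case approximation guarantee for (1).

Descent alone cannot provide one. Take four points with $A_{pp}=2$, $A_{12}=A_{34}=1$, no other edges, and $R=0$. At the segmentation $\{1,3\},\{2,4\}$, each point has association 2 with its own segment and 1 with the other. The two segments are symmetric, so the kernel bound moves no point. This fixed point has NC value $2/3$, while the optimum is 0.

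Three obstacles prevent a direct combination of the results in Sections 1.1 and 1.2.

First, one would like to guess the segment volumes and impose them as constraints. However, submodular minimization under a lower bound on the size is hard within polynomial factors [17].

Second, the two terms average differently. Standard rounding bounds the cut *per unit of volume*, but the regularizer *per segment*. It may return a few large segments that are good only for $E_A$ and many small ones that are good only for $E_R$.

Third, the number of segments must be exact. The best $K$-segmentation can be arbitrarily more expensive than the best $(K-1)$-segmentation.

#### 1.3.2 Main contributions

**Theorem 1 (joint approximation).** *There is an absolute constant $C$ with the following property. Let $A$ be a symmetric non-negative integer matrix, $w$ a positive integer vector, and $R$ an integer-valued symmetric submodular function given by an evaluation oracle. Let $2\le K\le n$. A deterministic algorithm computes a list of $K$-segmentations such that, for every $K$-segmentation $S_*$, some $S$ in the list satisfies*

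$$E_A(S)\le C\log n\cdot E_A(S_*)\qquad\text{and}\qquad E_R(S)\le C\cdot E_R(S_*).$$

*The running time is polynomial in $n$ and in the bit length of the entries of $A$, $w$ and the values of $R$.*

In particular, for every $\gamma\ge0$ the best member of the list approximates (1) within $O(\log n)$. The exponent of the running time does not depend on $K$.

The main ingredients and complements are these.

- A convex relaxation finds a single segment that is good for both terms (Theorem 2). It is rounded with balls that only *shrink*. Pieces are then produced in order of decreasing volume, which reconciles the two averages.
- A move-making algorithm turns this subroutine into exactly $K$ segments and loses only constant factors (Theorem 3).
- The guarantee extends to monotone submodular regularizers (Corollary 1). It fails once seeds are allowed (Theorem 4).

Several ideas are borrowed. Our relaxation is a linear analogue of the small-set relaxations in [18, 12], with Lovász extensions added. The logarithmic estimate for balls comes from region growing [9, 19]. Uncrossing of symmetric submodular functions is standard, see [20]. The test deciding whether a segment gives way to a new one is related to the cores of [21] and the stable sets of [13]. Theorem 4 adapts a construction of Svitkina and Fleischer [17].

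Section 2 bounds the cost of a move. Section 3 finds one segment. Section 4 assembles $K$ segments and proves Theorem 1. Section 5 discusses extensions and limits.

## 2 Restricted Expansion Moves

A symmetric submodular function is non-negative, since $2R(X)\ge R(\emptyset)+R(\Omega)=0$. Submodularity for $X$ and $\Omega\setminus Y$ gives

$$R(X\setminus Y)+R(Y\setminus X)\le R(X)+R(Y).\tag{2}$$

Thus both $R(X\cup Y)$ and $R(X\setminus Y)$ are at most $R(X)+R(Y)$. In particular, merging two segments never increases $E_R$.

Our basic move gives a new label to the points of a set $B$, but only inside some chosen segments. It is a restricted form of $\alpha$-expansion [3]. Part (b) of the next lemma shows that it increases $E_R$ by at most $2R(B)$, whichever segments are chosen.

**Lemma 1 (cost of a move).** *Let $T_1,\dots,T_j$ be disjoint sets with union $U$. For every set $B$,*

$$\text{(a)}\qquad R(B\setminus U)+\sum_iR(T_i\setminus B)\le R(B)+\sum_iR(T_i),$$

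$$\text{(b)}\qquad R(B\cap U)+\sum_iR(T_i\setminus B)\le 2R(B)+\sum_iR(T_i).$$

*Proof.* Let $B_i=B\setminus(T_1\cup\dots\cup T_i)$. Disjointness gives $T_i\setminus B_{i-1}=T_i\setminus B$. By (2),

$$R(B_i)+R(T_i\setminus B)\le R(B_{i-1})+R(T_i).$$

Summing over $i$ proves (a). Since $B\cap U=B\setminus(B\setminus U)$, we have $R(B\cap U)\le R(B)+R(B\setminus U)$. Together with (a), this proves (b). ∎

Graph cut functions are symmetric submodular, so everything in this section applies to them too.

## 3 Convex Relaxation for One Segment

Throughout the paper, $L:=\lceil\log_2(n+1)\rceil$ and $\beta:=4\cdot10^4$.

The subroutine of this section takes the following rational input:

- a graph on $\Omega$ with non-negative weights $G_{pq}$ and cut function $g$;
- non-negative vectors $u,m\in\mathbb R^\Omega$;
- positive numbers $W,\varphi,\psi,\lambda$;
- a list $\mathcal C$ of non-negative vectors that includes $u/W$.

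Call a set $X$ a *witness* if

$$u(X)\ge \tfrac{W}{10},\qquad c(X)\le1\ \ (c\in\mathcal C),\qquad g(X)\le\varphi W,\qquad m(X)\le\psi W,\qquad R(X)\le\lambda.\tag{3}$$

**Theorem 2 (one segment).** *A deterministic polynomial-time algorithm either reports correctly that there is no witness, or returns a set $B$ with $u(B)>0$ and*

$$c(B)\le\tfrac{10}{9}\ \ (c\in\mathcal C),\qquad g(B)\le\beta L\varphi\,u(B),\qquad m(B)\le\beta\psi\,u(B),\qquad R(B)\le\beta\lambda.\tag{4}$$

The set $B$ may be much smaller than any witness. This freedom is what avoids the hardness result of [17]. The rest of the section proves the theorem.

### 3.1 The relaxation

The Lovász extension of $R$ at a vector $z\ge0$ is

$$\hat R(z)=\int_0^\infty R(\{p:z_p>t\})\,dt .$$

It is the maximum of finitely many linear functions of $z$, and a maximizing one is found by sorting $z$ [22].

We use variables $x_{rp}$ for $r,p\in\Omega$, and $\delta_{pq}$ for unordered pairs. Write $x_r=(x_{rp})_{p\in\Omega}$ and $y_r=x_{rr}$. With $'$ denoting the transpose, the constraints are

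$$
\begin{aligned}
&0\le x_{rp}\le y_r\le1,\qquad |y_p-y_q|\le\delta_{pq},\qquad |x_{rp}-x_{rq}|\le\delta_{pq},\\
&u'y\ge W/10,\qquad m'y\le\psi W,\qquad \sum_{\{p,q\}}G_{pq}\delta_{pq}\le\varphi W,\qquad \hat R(y)\le\lambda,\\
&c'x_r\le y_r\ \ (c\in\mathcal C),\qquad \hat R(x_r)\le\lambda y_r,
\end{aligned}\tag{5}
$$

for all $r,p,q$.

A witness $X$ gives the solution $x_{rp}=[r\in X][p\in X]$, with $\delta_{pq}=1$ if $X$ separates $p$ from $q$ and $\delta_{pq}=0$ otherwise. System (5) is a rational linear system with a polynomial-time separation oracle. The ellipsoid method therefore finds a solution or proves that there is none in polynomial time [23]. In the second case we report that there is no witness. From now on, fix a solution.

### 3.2 Selecting a slab

For a non-empty set $Y$ on which $y$ is positive, give each pair inside $Y$ the length

$$\ell_{pq}=\frac{\delta_{pq}}{\min_{r\in Y}y_r},\qquad\text{and let}\qquad \operatorname{len}(Y)=\sum_{\{p,q\}\subseteq Y}G_{pq}\ell_{pq}.$$

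Put $\operatorname{len}(\emptyset)=0$.

**Lemma 2 (slab).** *One of the sets $Y_t=\{p:t<y_p\le2t\}$, $t>0$, has $U:=u(Y_t)>0$ and*

$$m(Y_t)\le100\psi U,\qquad R(Y_t)\le100\lambda\,\frac UW,\qquad g(Y_t)+\operatorname{len}(Y_t)\le100\varphi U.\tag{6}$$

*Proof.* A point $p$ lies in $Y_t$ exactly when $t\in[y_p/2,y_p)$. Hence

$$\int u(Y_t)\,dt\ge \frac W{20},\qquad \int m(Y_t)\,dt\le\frac{\psi W}2 .$$

The set $Y_t$ is the difference of the level sets $\{y>t\}$ and $\{y>2t\}$. By (2),

$$\int R(Y_t)\,dt\le\tfrac32\lambda,\qquad \int g(Y_t)\,dt\le\tfrac32\sum_{\{p,q\}}G_{pq}|y_p-y_q|\le\tfrac32\varphi W .$$

Inside $Y_t$ we have $\ell_{pq}\le\delta_{pq}/t$, so $\int\operatorname{len}(Y_t)\,dt\le\varphi W\ln2$. Altogether,

$$\int_0^\infty\Big(\frac{m(Y_t)}\psi+\frac{W R(Y_t)}\lambda+\frac{g(Y_t)+\operatorname{len}(Y_t)}\varphi\Big)dt\le5W\le100\int_0^\infty u(Y_t)\,dt .$$

So the left integrand is at most $100\,u(Y_t)$ for some $t$ with $u(Y_t)>0$. ∎

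There are $O(n)$ distinct slabs, so one satisfying (6) can be found by enumeration. Call it $Y$, and put $V:=100\varphi U$.

### 3.3 Shrinking balls

For $r\in Y$ define $d_r(p)=1-x_{rp}/y_r$ and the balls

$$B(r,s)=\{p\in\Omega:d_r(p)\le s\},\qquad 0\le s\le\tfrac1{10}.$$

Every ball contains its center $r$. Constraints (5) give

$$c(B(r,s))\le\tfrac{10}9,\qquad \int_0^{1/10}R(B(r,s))\,ds\le\hat R(x_r/y_r)\le\lambda,\qquad |d_r(p)-d_r(q)|\le\ell_{pq},\tag{7}$$

for all $c\in\mathcal C$ and $p,q\in Y$.

For $X\subseteq Y$, let $\operatorname{len}_X(B)$ be the sum of $G_{pq}\ell_{pq}$ over pairs inside $X$ with at least one end in $B$. Call a ball $B$ *acceptable for $X$* if

$$R(B)\le30\lambda\qquad\text{and}\qquad G(X\cap B,X\setminus B)\le30L\Big(\frac Vn+\operatorname{len}_X(B)\Big).\tag{8}$$

> **Algorithm 1: Shrinking balls**
>
> Set $X:=Y$, and $B_r:=B(r,\frac1{10})$ for all $r\in Y$. While $u(X)>0$:
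>
> 1. For each $r\in Y$: while $B_r$ is not acceptable for $X$, replace it by the next smaller ball centered at $r$.
> 2. Choose $r$ maximizing $u(X\cap B_r)$. Output the piece $X\cap B_r$ and remove it from $X$.

A ball is never enlarged again, even if a larger one becomes acceptable later. We must check that this does not exhaust the supply of balls.

**Lemma 3 (shrinking stops).** *In Algorithm 1, no center has all of its balls rejected.*

*Proof.* Suppose all balls centered at $r$ are rejected. Let $X_s$ be the set $X$ at the time when $B(r,s)$ is rejected. Smaller balls are rejected later, so $X_\sigma\subseteq X_s$ for $\sigma\le s$. Define

$$v(s)=\frac Vn+\int_0^sG\big(X_\sigma\cap B(r,\sigma),\,X_\sigma\setminus B(r,\sigma)\big)\,d\sigma .$$

A pair counted in this integral lies inside $X_s$ and has an end in $B(r,s)$. By (7), it is counted for a set of radii of measure at most $\ell_{pq}$. Therefore

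$$v(s)\le \frac Vn+\operatorname{len}_{X_s}(B(r,s))\le \frac Vn+V,$$

and so $\int_0^{1/10}\frac{d}{ds}\ln v\,ds\le\ln(n+1)\le L$.

At almost every radius where the second test in (8) failed, $\frac d{ds}\ln v>30L$. Such radii have measure at most $1/30$. By (7), the radii where the first test failed also have measure at most $1/30$. These two sets cannot cover $[0,\frac1{10}]$, a contradiction. ∎

### 3.4 Choosing a piece

Each $B_r$ contains $r$, so every piece has positive weight. Let $P_1,\dots,P_N$ be the pieces in order of output, where $N\le n$, and put $\omega_i=u(P_i)$. The set $X$ and all the balls only shrink. Consequently

$$\tfrac{10}9W\ge \omega_1\ge \omega_2\ge\dots\ge \omega_N>0,\qquad\sum_i\omega_i=U.\tag{9}$$

**The cut.** A pair contributes to $\operatorname{len}_X(B_r)$ for at most one output piece, because one of its ends then leaves $X$. By (6) and (8),

$$\sum_ig(P_i)\le g(Y)+2\cdot30L\,\big(V+\operatorname{len}(Y)\big)\le12100\,L\varphi U.\tag{10}$$

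Also, by (6),

$$\sum_im(P_i)\le100\psi U.\tag{11}$$

**The regularizer.** Let $D_i$ be the ball that produced $P_i$, so that $P_i=(Y\cap D_i)\setminus(D_1\cup\dots\cup D_{i-1})$. Fix $k\le N$ and start with the family $\{D_k\}$. For $i=k-1,\dots,1$, subtract $D_i$ from all members and then add $D_i$ as a new member. Finally subtract $\Omega\setminus Y$ from all members. The result is $\{P_1,\dots,P_k\}$. Applying Lemma 1(a) at each subtraction gives

$$\sum_{i\le k}R(P_i)\le R(Y)+2\sum_{i\le k}R(D_i)\le R(Y)+60\lambda k .$$

This is a bound per piece. The ordering (9) turns it into a bound per unit of volume. With $\omega_{N+1}=0$, summation by parts and (6) give

$$\sum_i\omega_iR(P_i)=\sum_k(\omega_k-\omega_{k+1})\sum_{i\le k}R(P_i)\le \omega_1R(Y)+60\lambda U\le172\,\lambda U.\tag{12}$$

**The choice.** Draw $i$ with probability $\omega_i/U$. By (10), (11) and (12), the expectation of

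$$\frac{g(P_i)}{12100\,L\varphi\,\omega_i}+\frac{m(P_i)}{100\,\psi\,\omega_i}+\frac{R(P_i)}{172\,\lambda}$$

is at most 3. Return a piece $B=P_i$ that minimizes this expression. It satisfies the last three inequalities in (4). It lies in a ball, so (7) gives the first. This proves Theorem 2. ∎

## 4 Move-Making for Exactly K Segments

A *packing* $\mathcal P$ is a family of disjoint non-empty sets, called its *members*. The remaining points form its *background* $O$. Put

$$H(\mathcal P)=\sum_{T\in\mathcal P}h(T),\qquad R(\mathcal P)=R(O)+\sum_{T\in\mathcal P}R(T).$$

The algorithm enlarges a packing in phases. A phase has parameters $\varphi,\lambda>0$. A non-empty set $X$ is *good* for the phase if $h(X)\le\varphi$ and $R(X)\le\lambda$. We set

$$\alpha:=\beta L\varphi,\qquad\rho:=100\alpha,\qquad\psi:=10\rho,\qquad\Gamma:=10^5\beta .$$

**Theorem 3 (one phase).** *Let $\mathcal P$ be a packing with $j<K$ members, each with $h\le\alpha$. In polynomial time one can compute a packing $\mathcal P^+$ with $j^+$ members, $j\le j^+\le K$, such that:*

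*(i) every member has $h\le\Gamma\alpha$;*

*(ii) $H(\mathcal P^+)\le H(\mathcal P)+21\Gamma\alpha\,(j^+-j)$ and $R(\mathcal P^+)\le R(\mathcal P)+14\beta\lambda\,(j^+-j)$;*

*(iii) if $j^+<K$, then there are no $j^++1$ disjoint good sets.*

### 4.1 The algorithm

Each member is *waiting*, *active* or *frozen*. At the start, all members are waiting. When a member $T$ becomes active, we record a copy $Z_T$ of it, called its *anchor*, and write $z_T=w(Z_T)$. The member may later lose points, but its anchor stays fixed. Frozen members do not change for the rest of the phase.

Let $F$ be the union of the frozen members. The input of Theorem 2 is determined by the current state:

- $G$ is $A$ with all edges that touch $F$ deleted;
- $u_p=w_p$ and $m_p=A(\{p\},F)$ for $p\notin F$, while $u_p=m_p=0$ for $p\in F$;
- $\mathcal C$ encodes the constraints $u(X)\le W$ and $w(X\cap Z_T)\le z_T/2$ for every active $T$.

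For sets disjoint from $F$ we have $\operatorname{cut}=g+m$. A set $B$ returned by Theorem 2 satisfies

$$0<u(B)\le\tfrac{10}9W,\quad w(B\cap Z_T)\le\tfrac59z_T,\quad g(B)\le\alpha\,u(B),\quad m(B)\le\beta\psi\,u(B),\quad R(B)\le\beta\lambda,\tag{13}$$

where $T$ is any active member.

For a member $T$ that is not frozen, put

$$v_T=w(T\cap B),\qquad \kappa_T=A(T\cap B,T\setminus B).$$

The members are disjoint, so $\sum_Tv_T\le u(B)$ and $\sum_T\kappa_T\le g(B)$. An active member $T$ *yields* to $B$ if

$$g(T\setminus B)\le g(T)-10\rho\,v_T,\tag{14}$$

and *resists* otherwise. A resisting member has $v_T>0$.

> **Algorithm 2: One phase**
>
> Let $W$ run through the levels $(10/9)^i\min_pw_p$, $i=0,1,\dots$, up to and including the first level that is at least $w(\Omega)$. At each level, repeat the following.
>
> 1. Activate every waiting member with $w(T)\le\frac43W$.
> 2. Apply Theorem 2. If it reports that there is no witness, go to the next level. Otherwise let $B$ be its output.
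> 3. Make one of two moves.
>    - **Expansion**, if $\sum_{T\text{ resists}}v_T\le u(B)/20$. Let $B^\circ$ be $B$ minus all frozen and resisting members. Remove $B^\circ$ from the other members and from the background, and make it a new active member. Then *dissolve* into the background every waiting member that is empty or has $h>\rho$.
>    - **Split**, otherwise. Choose a resisting member $T$ with $\kappa_T/\alpha+m(T\cap B)/(\beta\psi)\le40\,v_T$. Replace it by $T\cap B$ and $T\setminus B$, and freeze both.
> 4. If there are now $K$ members, end the phase.

The member needed for a split exists. By (13), the left sides of its defining inequality sum to at most $2u(B)$ over the resisting members. The right sides sum to more than $2u(B)$.

### 4.2 Ratios stay bounded

**Lemma 4 (invariants).** *At all times, every active member satisfies*

$$g(T)+10\rho\,\big(z_T-w(T)\big)\le\rho\,z_T,\qquad \operatorname{cut}(T)\le11\beta\rho\,z_T,\qquad z_T\le\tfrac43W.\tag{15}$$

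*In particular, $g(T)\le\rho z_T$ and $w(T)\ge0.9\,z_T$. Both parts of a split are non-empty and have $h\le401\beta\rho$.*

*Proof.* Waiting members always have $h\le\rho$ between moves, so (15) holds when one of them is activated.

Consider a new member $B^\circ$. It has $0.95\,u(B)\le w(B^\circ)\le\frac{10}9W$. Removing frozen points from a set does not change $g$. Lemma 1(a), applied to $g$ and the resisting members, gives

$$g(B^\circ)\le g(B)+\sum_{T\text{ resists}}\big(g(T)-g(T\setminus B)\big)\le\alpha\,u(B)+10\rho\,\frac{u(B)}{20}=0.51\rho\,u(B).$$

Hence $g(B^\circ)\le\rho\,w(B^\circ)$. Moreover,

$$\operatorname{cut}(B^\circ)\le(0.51+10\beta)\,\rho\,u(B)\le11\beta\rho\,w(B^\circ).$$

So (15) holds for $B^\circ$.

Later events preserve (15). When $T$ loses points in an expansion, (14) preserves the first inequality, and neither $g(T)$ nor $m(T)$ increases. When another member is frozen, $g(T)$ does not increase and $\operatorname{cut}(T)$ is unchanged. The level $W$ only increases.

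Now let $T$ be split. Then $v_T>0$, $\kappa_T\le0.4\rho v_T$ and $m(T\cap B)\le400\beta\rho v_T$. Since $T$ resists,

$$g(T\cap B)=g(T)-g(T\setminus B)+2\kappa_T\le10.8\,\rho v_T .$$

Thus $h(T\cap B)\le401\beta\rho$. For the other part, (13) and (15) give

$$w(T\setminus B)\ge\big(0.9-\tfrac59\big)z_T\ge \tfrac13 z_T,\qquad \operatorname{cut}(T\setminus B)\le\operatorname{cut}(T)+\kappa_T\le12\beta\rho z_T .$$

Thus $h(T\setminus B)\le36\beta\rho$. ∎

Waiting members have $h\le\rho$, active members have $h\le13\beta\rho$, and frozen members have $h\le401\beta\rho$. All three bounds are at most $\Gamma\alpha$. This proves Theorem 3(i).

### 4.3 Most moves are not wasted

**Lemma 5 (progress).** *After $M$ moves, the packing has at least $j+M/7$ members. Over these moves, the increases of $h$ on members that stay waiting sum to at most $\rho M$.*

*Proof.* Define the *damage* of a set by $\operatorname{dam}(T)=\min\{1,h(T)/\rho\}$ and $\operatorname{dam}(\emptyset)=1$. Only expansions affect waiting members. An expansion replaces a waiting member $T$ by $T\setminus B$. Put

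$$\eta=\frac{v_T}{w(T)},\qquad \xi=\frac{\operatorname{cut}(T)+\kappa_T}{\rho\,w(T)}.$$

We claim that $\operatorname{dam}(T\setminus B)\le\xi+\eta$. This is clear if $\xi+\eta\ge1$. Otherwise $\operatorname{dam}(T\setminus B)\le\xi/(1-\eta)$, and the claim follows from

$$(\xi+\eta)(1-\eta)-\xi=\eta(1-\xi-\eta)\ge0 .$$

So the damage of $T$ grows by at most $(v_T+\kappa_T/\rho)/w(T)$.

By Step 1, every waiting member has $w(T)>\frac43W$. The increases caused by one expansion therefore sum to at most

$$\frac3{4W}\Big(u(B)+\frac{g(B)}\rho\Big)\le\frac34\cdot\frac{10}9\cdot1.01<0.842 .$$

This proves the second statement.

An input member starts with damage at most $0.01$ and has damage 1 when it is dissolved. So at most $0.842M/0.99\le\frac67M$ members are dissolved. Each move adds one member, which proves the first statement. ∎

A phase thus makes $M\le7(j^+-j)\le7K$ moves. It has $O(\log w(\Omega))$ levels, so it runs in polynomial time.

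*Proof of Theorem 3(ii).* Both moves are restricted expansions by $B$. An expansion acts on the background, the waiting members and the yielding members. A split acts on one member. By Lemma 1(b) and (13), a move increases $R(\mathcal P)$ by at most $2\beta\lambda$. Dissolving a member is a merge and does not increase $R(\mathcal P)$. Since $M\le7(j^+-j)$, the bound on $R$ follows.

For $H$, first consider the input members that are neither dissolved nor split. While they wait, their ratios grow by at most $\rho M$ in total. Each has $h\le\rho$ if and when it is activated. From then on, yielding lowers its cut by at least $10\rho v_T$ and its volume by $v_T$, so its ratio does not increase.

The output has at most $2M$ other members, each with $h\le\Gamma\alpha$. Hence $H$ grows by at most

$$\rho M+2\Gamma\alpha M\le3\Gamma\alpha M\le21\Gamma\alpha\,(j^+-j).\qquad∎$$

### 4.4 No segment is missed

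The idea is that an active member can obstruct at most one good set, through its anchor. A frozen region also obstructs good sets through its volume and its boundary. However, every frozen region was split into two members, and we show that two is enough to pay for all three effects.

*Proof of Theorem 3(iii).* Suppose $j^+<K$, so the phase ran through all levels. Let $\mathcal X$ be a family of disjoint good sets. We show that $|\mathcal X|\le j^+$.

Consider all anchors created during the phase. Say that $X\in\mathcal X$ *owns* the anchor $Z_T$ if $w(X\cap Z_T)>z_T/2$. Each anchor has at most one owner. Call $X$ *free* if it owns no anchor.

If a member $T$ was split, we use $T$ to denote this set just before the split. Define $e_T(p)=A(\{p\},T)$ for points $p\notin T$ that were not frozen at that time, and $e_T(p)=0$ for all other points. The total $e_T(\Omega)$ is the value of $g(T)$ at that time. By (15),

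$$e_T(\Omega)\le\rho z_T.\tag{16}$$

Let $X$ be free, and let $W$ be the first level with $W\ge w(X)$. Then $w(X)>0.9W$. Consider the moment when the algorithm left this level, so that $X$ was not a witness.

At that moment $X$ satisfied all constraints in $\mathcal C$, because $u(X)\le W$ and $X$ is free. It also satisfied $R(X)\le\lambda$ and $g(X)\le\operatorname{cut}(X)\le\varphi W$. By (3), either $u(X)<W/10$ or $m(X)>10\rho W$. In the first case $w(X\cap F)>0.8W$. In both cases

$$1<\frac{w(X\cap F)}{0.8W}+\frac{m(X)}{10\rho W}\le\sum_T\Big(\frac{w(X\cap T)}{0.8W}+\frac{e_T(X)}{10\rho W}\Big),$$

where $T$ ranges over the members split before that moment.

Each of these members has $z_T\le\frac43W$. We use this to eliminate $W$, and then extend the sum to all members split during the phase:

$$1<\sum_{T\text{ split}}\Big(\frac53\cdot\frac{w(X\cap T)}{z_T}+\frac2{15}\cdot\frac{e_T(X)}{\rho z_T}\Big).\tag{17}$$

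Let every free set charge each split member the corresponding term of (17). Let every other set in $\mathcal X$ charge 1 to a member whose anchor it owns. The total charge is at least $|\mathcal X|$. The sets in $\mathcal X$ are disjoint and $T\subseteq Z_T$. With (16), this gives the following bounds.

- An active member that was never split receives at most 1.
- A split member whose anchor has no owner receives at most $\frac53+\frac2{15}<2$.
- If the anchor of a split member has an owner, the free sets occupy volume at most $z_T/2$ in it. The member receives at most $1+\frac56+\frac2{15}<2$.

Active and frozen members are never dissolved, and each split leaves two frozen members. So the total charge is at most $j^+$. ∎

### 4.5 Proof of Theorem 1

**Given budgets.** Fix rational numbers $a,b>0$ and start from the empty packing. For $i=0,1,\dots$ run a phase with

$$\varphi=\tau_ia,\qquad\lambda=\tau_ib,\qquad \tau_i:=\Gamma^i/K .$$

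By Theorem 3(i), the output of each phase is a valid input for the next. Stop when the packing has $K$ members. Give up if this has not happened after a phase with $\tau_i\ge2$.

Suppose that some $K$-segmentation $S_*$ has $E_A(S_*)\le a$ and $E_R(S_*)\le b$. Order its segments so that the numbers

$$t_k=\frac{h(S_*^k)}a+\frac{R(S_*^k)}b$$

are non-decreasing. Their sum is at most 2. If $t_k\le\tau_i$, then $S_*^1,\dots,S_*^k$ are good for phase $i$. By Theorem 3(iii), the packing has at least $k$ members after that phase. In particular, the algorithm does not give up.

Let $j_i$ be the number of members after phase $i$, and let $j_{-1}=0$. If $i\ge1$ and $j_{i-1}<k\le j_i$, then $t_k>\tau_{i-1}$, that is, $\tau_i<\Gamma t_k$. Therefore

$$\sum_i\tau_i\,(j_i-j_{i-1})\le1+\Gamma\sum_kt_k\le3\Gamma .$$

By Theorem 3(ii), the final packing satisfies

$$H(\mathcal P)\le63\beta\Gamma^2La,\qquad R(\mathcal P)\le42\beta\Gamma b .$$

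Merge the background with a member of largest volume. This gives a $K$-segmentation $S$ with $E_R(S)\le R(\mathcal P)$. The cut of the enlarged segment is at most the sum of the cuts of the other segments, and its volume is at least each of theirs. So its ratio is at most $H(\mathcal P)$. With $C_1=126\beta\Gamma^2$ we obtain

$$E_A(S)\le C_1La,\qquad E_R(S)\le C_1b.\tag{18}$$

**The list.** The data are integers, so positive values of $E_A$ and $E_R$ are at least $1/w(\Omega)$. All their values are at most

$$Q=1+\sum_{p,q}A_{pq}+\sum_pR(\{p\}).$$

Let $a$ and $b$ range over all powers of two between $1/(4C_1Lw(\Omega))$ and $2Q$. List every segmentation produced. This takes polynomial time.

Given $S_*$, choose the smallest $a\ge E_A(S_*)$ and the smallest $b\ge E_R(S_*)$ in this range. If $E_A(S_*)>0$, then $a\le2E_A(S_*)$. If $E_A(S_*)=0$, then (18) gives $E_A(S)<1/w(\Omega)$, and so $E_A(S)=0$. The same argument applies to $E_R$. In all cases

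$$E_A(S)\le2C_1L\,E_A(S_*),\qquad E_R(S)\le2C_1\,E_R(S_*).\qquad∎$$

## 5 Extensions and Limits

### 5.1 Monotone regularizers

Some regularizers are monotone rather than symmetric. An example is the number of superpixels that a segment touches.

**Corollary 1 (monotone regularizers).** *Theorem 1 holds, with a larger constant, for every non-negative integer-valued submodular function $f$ such that $f(\emptyset)=0$ and $f(\Omega\setminus X)\le f(\Omega)+f(X)$ for all $X$. This includes monotone functions, symmetric functions and their sums.*

*Proof.* The function $R(X)=f(X)+f(\Omega\setminus X)-f(\Omega)$ is symmetric submodular, and $R\le2f$. For any $K$-segmentation $S$, submodularity gives

$$\sum_k\big(f(\Omega)-f(\Omega\setminus S^k)\big)\le\sum_k\big(f(S^1\cup\dots\cup S^k)-f(S^1\cup\dots\cup S^{k-1})\big)=f(\Omega).$$

Hence $E_f(S)\le f(\Omega)+E_R(S)$. Subadditivity gives $f(\Omega)\le E_f(S_*)$. Theorem 1 for $R$ now yields $E_f(S)\le(1+2C)\,E_f(S_*)$, with the same bound on $E_A$. ∎

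### 5.2 Seeds

Energy (1) treats all labels alike. Interactive segmentation breaks this symmetry by fixing the labels of some points. For general submodular regularizers, this changes the achievable factor from logarithmic to polynomial.

**Theorem 4 (seeds).** *Let $K=2$, let $E_A$ be Normalized Cut, and require two given points to lie in different segments. Consider any randomized algorithm for (1) that evaluates the symmetric submodular function $R$ polynomially many times. For infinitely many $n$ there is an instance on which, with probability $1-o(1)$, its output has energy $\Omega(n^{1/3}/\log n)$ times the optimum.*

*Proof.* See Appendix A. ∎

For $K=2$, the sum of $E_R$ and unary terms can be minimized exactly with polynomially many evaluations [23]. Theorem 4 therefore also applies to every method that solves polynomially many such subproblems exactly, including bound optimization with restarts.

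### 5.3 Open questions

By [8], the factor on $E_R$ in Theorem 1 cannot be a constant below 2. We have not tried to approach this value, and our constants are far too large for practical use. By the hardness result stated in [11], the factor on $E_A$ cannot be constant unless P = NP. We do not know whether $\log n$ is necessary. For $K=2$ and $R=0$ it is not [10].

Theorem 4 uses a high-order regularizer. It does not rule out a guarantee for the seeded problem with pairwise Potts terms, which we leave open for general $K$.

## Appendix A (proof of Theorem 4)

We hide a cheap set in a matroid rank function, following [17]. Two seeds turn the NC term into a penalty for small segments.

**The instance.** Let $M$ be a large integer and $\Omega=\{s,t\}\cup N$, where $|N|=M^3$. The seeds are $s$ and $t$. Set $A_{st}=A_{ts}=1$ and $A_{pp}=1$ for $p\in N$, with all other affinities zero. All degrees equal 1.

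For a monotone submodular function $f$ on $N$ with $f(\emptyset)=0$, define

$$R(Y)=\begin{cases}f(N\cap Y)&\text{if }t\notin Y,\\ f(N\setminus Y)&\text{if }t\in Y.\end{cases}$$

This function is symmetric. If $t$ lies in both or neither of $Y_1,Y_2$, the submodular inequality for $R$ follows from that for $f$. If $t\in Y_2\setminus Y_1$, monotonicity gives $R(Y_1\cap Y_2)\le R(Y_1)$ and $R(Y_1\cup Y_2)\le R(Y_2)$. So $R$ is submodular.

Take $\gamma=1/(2M^2)$. The segmentation in which the segment of $s$ is $\{s\}\cup X$, with $X\subseteq N$, has energy

$$E=\frac1{1+|X|}+\frac1{1+M^3-|X|}+\frac{f(X)}{M^2}.$$

Let $q=\lceil\log_2n\rceil$. Let $J$ contain each point of $N$ independently with probability $1/M$. Consider the matroid rank functions

$$f_0(X)=\min\{M,|X|\},\qquad f_J(X)=\min\big\{M,\ |X\setminus J|+\min\{q,|X\cap J|\}\big\}.$$

**The gap.** For $f_0$, every segmentation has $E\ge1/M$. The first term ensures this when $|X|<M$, and the third term ensures it otherwise.

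With probability $1-o(1)$ we have $M^2/2\le|J|\le2M^2$. In that event, the choice $X=J$ has $E\le(q+3)/M^2$ for $f_J$.

**Indistinguishability.** Fix $X$ and a subset $X_0\subseteq X$ of size $\min\{M,|X|\}$. If $|X_0\cap J|\le q$, then

$$f_0(X)\ge f_J(X)\ge f_J(X_0)=|X_0|=f_0(X).$$

Therefore

$$\Pr[f_J(X)\ne f_0(X)]\le\binom M{q+1}M^{-(q+1)}\le\frac1{(q+1)!}=n^{-\omega(1)}.$$

Fix the random choices of the algorithm and run it on $f_0$, counting its output as one more query. By a union bound, with probability $1-o(1)$ over $J$, the function $f_J$ gives the same answers to all these queries. The algorithm then has the same output on $f_J$, and that output has energy at least $1/M$.

Averaging over the random choices of the algorithm gives a fixed $J$ for which, with probability $1-o(1)$, the approximation factor is at least $M/(q+3)=\Omega(n^{1/3}/\log n)$. ∎
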